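# A Short Proof of Monotonic Alpha-divergence Minimisation for Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main result of Daudel, Douc and Roueff (2023): for $\alpha\in[0,1)$, their simultaneous updates of the weights and components of a mixture never increase its $\alpha$-divergence to the target. We join two consecutive iterates by a geometric path, component by component. Along this path the divergence is concave, and their two descent conditions make its initial slope non-positive. Along the same path the sum of the weights is convex and equals one at both ends, which validates their weights update for all admissible hyperparameters at once. We keep the original assumptions and use only one-variable calculus.

## 1 Introduction

Variational Inference replaces an intractable posterior density by the closest member of a tractable family. When the posterior has several modes, it is natural to use a family of mixtures and a mass-covering criterion such as the $\alpha$-divergence with $\alpha<1$. One then needs updates of the weights and of the components that are guaranteed not to worsen the approximation.

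Such updates were found by Daudel, Douc and Roueff (2023), hereafter DDR. Their main result has two parts. DDR Theorem 2 gives one condition on the weights and one on the components, which together imply a monotonic decrease; DDR Theorem 1 treats a single component. DDR Theorem 3 shows that an explicit two-parameter family of updates meets the condition on the weights.

We prove all three theorems by differentiating along the path

$$t\longmapsto(\text{old value})^{1-t}\,(\text{new value})^{t},$$

which we do not renormalise. The argument has no case distinction, no reduction to a single component and no auxiliary optimisation problem. We proceed as follows.

- In Section 2, we fix the notation and the standing assumption.
- In Section 3, we compute the second derivative on which the descent property rests.
- In Section 4, we obtain DDR Theorems 1 and 2 as Theorem 1, and DDR Theorem 3 as Theorem 2. We then recover the monotonicity of both DDR algorithms.
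- In Section 5, we compare the proof with earlier ones and indicate where its ingredients come from.

## 2 Notation and Problem Statement

Let $\nu$ be a $\sigma$-finite measure on $(\mathsf Y,\mathcal Y)$, let $p$ be a measurable function on $\mathsf Y$ (the unnormalised target), and let $k(\theta,\cdot)$, $\theta\in\mathsf T$, be probability densities with respect to $\nu$. Our assumption is that of DDR.

**(A1)** We have $k>0$, $p\ge0$ and $0<\int p\,\mathrm d\nu<\infty$.

Throughout, $\alpha\in[0,1)$. For $u>0$ and for a positive probability density $q$, set

$$f_\alpha(u)=\frac1{\alpha-1}\int_1^u v^{\alpha-1}\,\mathrm dv,\qquad \Psi_\alpha(q)=\int_{\{p>0\}}f_\alpha\Big(\frac qp\Big)\,p\,\mathrm d\nu .$$

Thus $f_0(u)=-\log u$, and $f_\alpha(u)=(u^\alpha-1)/(\alpha(\alpha-1))$ for $\alpha>0$. Leaving out $\{p=0\}$ is the usual convention, since $sf_\alpha(q/s)\to0$ as $s\downarrow0$. The integrand is bounded below by the integrable function $(q-p)/(\alpha-1)$, so $\Psi_\alpha(q)$ is well defined in $(-\infty,+\infty]$.

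Let $J\ge1$, let $\mathcal S_J$ be the probability simplex of $\mathbb R^J$, and let $\mathcal S_J^+$ consist of its points with positive coordinates. We consider a sequence $(\boldsymbol\lambda_n,\Theta_n)_{n\ge1}$ in $\mathcal S_J\times\mathsf T^J$, with coordinates $\lambda_{j,n}$ and $\theta_{j,n}$, and write

$$k_{j,n}=k(\theta_{j,n},\cdot),\qquad q_n=\sum_{j=1}^J\lambda_{j,n}k_{j,n},\qquad \varphi_{j,n}=k_{j,n}\Big(\frac p{q_n}\Big)^{1-\alpha},\qquad I_{j,n}=\int\varphi_{j,n}\,\mathrm d\nu .$$

If $\boldsymbol\lambda_n\in\mathcal S_J^+$, then $0<I_{j,n}<\infty$. Indeed, $\varphi_{j,n}>0$ on $\{p>0\}$, and $\lambda_{j,n}\varphi_{j,n}\le q_n^\alpha p^{1-\alpha}\le q_n+p$.

The goal is to make $(\Psi_\alpha(q_n))_{n\ge1}$ non-increasing.

## 3 Concavity along Geometric Paths

The function $f_\alpha$ is convex, but it becomes concave when composed with a sum of exponentials.

**Proposition 1.** *Let $a_1,\dots,a_J>0$, let $d_1,\dots,d_J\in\mathbb R$ and set $A(t)=\sum_j a_j\mathrm e^{td_j}$. Then $h=f_\alpha\circ A$ is concave on $\mathbb R$.*

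*Proof.* We have $(\alpha-1)h'=A^{\alpha-1}A'$. Differentiating again and writing $m=A'/A$,

$$(\alpha-1)h''=A^{\alpha-1}\big[A''-m^2A+\alpha m^2A\big]=A^{\alpha-1}\sum_j a_j\mathrm e^{td_j}\big[(d_j-m)^2+\alpha m^2\big]\ge0. \tag{1}$$

Since $\alpha<1$, this gives $h''\le0$. ∎

## 4 Application to Mixture Models

Conditions (2) and (3) below are the two conditions of DDR Theorem 2, multiplied by the negative constant $\alpha-1$. The integral in (3) is allowed to equal $+\infty$.

**Theorem 1.** *Assume (A1) and let $\alpha\in[0,1)$. Suppose that $\boldsymbol\lambda_1\in\mathcal S_J^+$, that $\Psi_\alpha(q_1)<\infty$ and that, for all $n\ge1$,*

$$W_n:=\sum_{j=1}^J\lambda_{j,n}I_{j,n}\log\frac{\lambda_{j,n+1}}{\lambda_{j,n}}\ \ge0, \tag{2}$$

$$C_n:=\int\sum_{j=1}^J\lambda_{j,n}\varphi_{j,n}\log\frac{k_{j,n+1}}{k_{j,n}}\,\mathrm d\nu\ \ge0. \tag{3}$$

*Then, for all $n\ge1$,*

$$\Psi_\alpha(q_{n+1})+\frac{W_n+C_n}{1-\alpha}\le\Psi_\alpha(q_n). \tag{4}$$

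*In particular $\Psi_\alpha(q_{n+1})\le\Psi_\alpha(q_n)$, and equality forces $W_n=C_n=0$.*

*Proof.* Suppose inductively that $\boldsymbol\lambda_n\in\mathcal S_J^+$ and $\Psi_\alpha(q_n)<\infty$. Then $\boldsymbol\lambda_{n+1}\in\mathcal S_J^+$, as a zero weight would give $W_n=-\infty$. At any point where $p>0$, apply Proposition 1 with

$$a_j=\frac{\lambda_{j,n}k_{j,n}}p,\qquad d_j=\log\frac{\lambda_{j,n+1}}{\lambda_{j,n}}+\log\frac{k_{j,n+1}}{k_{j,n}} .$$

Here $A(0)=q_n/p$ and $A(1)=q_{n+1}/p$. The tangent inequality $h(1)-h'(0)\le h(0)$, multiplied by $p$, therefore reads

$$f_\alpha\Big(\frac{q_{n+1}}p\Big)p+\frac1{1-\alpha}\sum_j\lambda_{j,n}\varphi_{j,n}\,d_j\ \le\ f_\alpha\Big(\frac{q_n}p\Big)p .$$

Both terms on the left have integrable negative parts, the first by Section 2 and the second by (2) and (3). Since the $\varphi_{j,n}$ vanish where $p=0$, integrating over $\{p>0\}$ gives (4). It follows that $\Psi_\alpha(q_{n+1})<\infty$, which continues the induction. ∎

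We make two comments.

- Theorem 1 contains DDR Theorem 2. For $J=1$ we have $W_n=0$ and $\varphi_{1,n}=k_{1,n}^\alpha p^{1-\alpha}$, so it also contains DDR Theorem 1, including its statement about equality.
- The proof explains the form of the two conditions. The quantity $(W_n+C_n)/(\alpha-1)$ is the integrated initial slope along the path. Weights and components separate because a slope is linear in the direction $(d_j)$.

It remains to exhibit updates that satisfy (2) and (3).

### 4.1 Update of $(\boldsymbol\lambda_n)_{n\ge1}$

The following statement is DDR Theorem 3. To prove it, we follow the weights alone along the geometric path.

**Theorem 2.** *Assume (A1) and let $\alpha\in[0,1)$. For all $n\ge1$, let $\eta_n\in(0,1]$, let $\kappa_n$ satisfy $c_n:=(\alpha-1)\kappa_n\ge0$, and let $\Theta_n\in\mathsf T^J$ be arbitrary. Given $\boldsymbol\lambda_1\in\mathcal S_J^+$, define*

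$$\lambda_{j,n+1}=\frac{\lambda_{j,n}(I_{j,n}+c_n)^{\eta_n}}{Z_n},\qquad Z_n=\sum_{\ell=1}^J\lambda_{\ell,n}(I_{\ell,n}+c_n)^{\eta_n}. \tag{5}$$

*Then (2) holds for all $n\ge1$.*

*Proof.* Since $0<I_{j,n}<\infty$, the update stays in $\mathcal S_J^+$. Set $g_j=\lambda_{j,n+1}/\lambda_{j,n}$. The function $N(t)=\sum_j\lambda_{j,n}g_j^t$ is convex and $N(0)=N(1)=1$, so $N'(0)\le0\le N'(t)$ for all $t\ge1$. By (5), $I_{j,n}=(Z_ng_j)^{1/\eta_n}-c_n$. Hence

$$W_n=\sum_j\lambda_{j,n}I_{j,n}\log g_j=Z_n^{1/\eta_n}\,N'(1/\eta_n)-c_n\,N'(0)\ \ge0. \qquad∎$$

Each restriction on the hyperparameters controls one sign: $\eta_n\le1$ that of the first term, and $c_n\ge0$ that of the second.

This completes the proof of the main result.

### 4.2 Update of $(\Theta_n)_{n\ge1}$

For completeness, we deduce the monotonicity of the two algorithms in DDR Corollaries 4 and 5. This deduction is essentially theirs.

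**Corollary 1.** *In the setting of Theorem 2, suppose that $\Psi_\alpha(q_1)<\infty$ and that each $\theta_{j,n+1}\in\mathsf T$ is obtained in one of the following ways.*

*(i) (Maximisation approach.) For some $b_{j,n}\ge0$, it maximises*

$$\theta\mapsto\int(\varphi_{j,n}+b_{j,n}k_{j,n})\log\frac{k(\theta,\cdot)}{k_{j,n}}\,\mathrm d\nu .$$

*(ii) (Gradient-based approach.) The set $\mathsf T\subseteq\mathbb R^d$ is convex, the function*

$$G_{j,n}(\theta)=\frac1{\alpha-1}\int\varphi_{j,n}\log\frac{k(\theta,\cdot)}{k_{j,n}}\,\mathrm d\nu$$

*has a $\beta_{j,n}$-Lipschitz gradient, and $\theta_{j,n+1}=\theta_{j,n}-(\gamma_{j,n}/\beta_{j,n})\nabla G_{j,n}(\theta_{j,n})$ with $\gamma_{j,n}\in(0,1]$.*

*Then $(\Psi_\alpha(q_n))_{n\ge1}$ is non-increasing.*

*Proof.* Set $L=\log(k_{j,n+1}/k_{j,n})$. By Theorems 1 and 2, it suffices to show that $\int\varphi_{j,n}L\,\mathrm d\nu\ge0$ for each $j$ and $n$.

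In case (i), the bound $k_{j,n}L\le k_{j,n+1}-k_{j,n}$ gives

$$\varphi_{j,n}L\ \ge\ (\varphi_{j,n}+b_{j,n}k_{j,n})L-b_{j,n}(k_{j,n+1}-k_{j,n}).$$

The first term on the right has a non-negative integral, because the maximised function vanishes at $\theta_{j,n}$. The second has integral zero.

In case (ii), $G_{j,n}(\theta_{j,n})=0$, and Taylor's inequality for a Lipschitz gradient gives

$$\frac1{\alpha-1}\int\varphi_{j,n}L\,\mathrm d\nu=G_{j,n}(\theta_{j,n+1})\le-\frac{\gamma_{j,n}}{\beta_{j,n}}\Big(1-\frac{\gamma_{j,n}}2\Big)\|\nabla G_{j,n}(\theta_{j,n})\|^2\le0. \qquad∎$$

## 5 Related Work

### 5.1 The Original Proof (Daudel, Douc and Roueff, 2023)

The only earlier proof of the full result that we know of is the original one. It first establishes a bound for a single density, treating $\alpha=0$ and $\alpha\in(0,1)$ separately (DDR Proposition 1 and Theorem 1). It applies this bound to the whole mixture (DDR Corollary 3), and then splits the logarithm of a ratio of sums by Jensen's inequality (DDR Theorem 2). That route is already fairly short, and (4) is implicit in it. Our gain here is that a single tangent inequality replaces the whole chain.

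The larger gain concerns the weights. DDR first absorb $\kappa_n$ using the non-negativity of a relative entropy. For $\eta_n=1$, they identify the update as the solution of a minimisation problem on the simplex. For $\eta_n<1$, they bound the logarithm by a power function with exponent $-(\eta_n^{-1}-1)$ and solve a second minimisation problem by another convexity inequality. The proof of Theorem 2 replaces all of this with one identity for $W_n$. Table 1 summarises the comparison.

| | DDR | This paper |
|---|---|---|
| Descent theorem | Single-density bound, then Jensen's inequality | One tangent inequality |
| Weights update | Entropy bound, power bound, two minimisation problems | Slopes of a convex function with $N(0)=N(1)$ |
| Case distinctions | $\alpha=0$ or $\alpha>0$; $\eta_n=1$ or $\eta_n<1$ | None |

*Table 1: Steps in the two proofs.*

### 5.2 Expectation Maximisation and Bregman Geometry (Kunstner et al., 2021; Guilmeau et al., 2022)

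For $\alpha=0$, Theorem 1 is the ascent property of the EM algorithm (Dempster et al., 1977), in the integrated form used by Cappé et al. (2008). In that case Proposition 1 is the classical convexity of the log-sum-exp function (Boyd and Vandenberghe, 2004, Section 3.1.5). Identity (1) is the usual variance computation with one extra term, and we claim no novelty for it. Bounding a concave function by its tangent is the principle of the concave-convex procedure, which Yuille and Rangarajan (2003) related to EM.

The closest precedents for our viewpoint concern exponential families, where a segment in the natural parameter is a geometric path up to normalisation. Kunstner et al. (2021) show that the EM objective is smooth relative to the log-partition function. Guilmeau et al. (2022) prove a monotonic decrease of Rényi's divergence over an exponential family by Bregman methods, and interpret DDR Proposition 1 geometrically. By arguing pointwise along an unnormalised path, we need neither an exponential family nor differentiation under the integral sign.

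### 5.3 The Power Descent (Daudel, Douc and Portier, 2021)

When the components are fixed, (5) is the Power Descent of Daudel, Douc and Portier (2021). Their monotonicity proof combines Jensen's inequality, a tangent inequality and a covariance inequality. It allows more values of $\alpha$ and, for $\alpha\in(0,1)$, larger exponents, but it does not cover a simultaneous update of the components.

Their covariance step can be adapted to give (2). One bounds $\log g_j$ below by $1-1/g_j$, checks that $u/(u+c_n)^{\eta_n}$ is non-decreasing in $u$, and applies Chebyshev's association inequality. The proof of Theorem 2 needs none of these three steps.

Multiplicative updates with an exponent in $(0,1]$ were studied earlier in optimal design, for other objective functions (Silvey et al., 1978; Yu, 2010).

## 6 Conclusion

We derived the monotonicity theorems of DDR, under their original assumptions, from two facts about the geometric path between consecutive iterates. The integrand of the $\alpha$-divergence is concave along it, and the sum of the weights is convex with equal values at its ends.

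The restriction to $\alpha\in[0,1)$ is visible in (1): $\alpha\ge0$ makes the bracket non-negative, and $\alpha<1$ turns this into concavity. Other values of $\alpha$ would require a different argument.
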